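# Learning Probabilistic Decision Lists under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic decision list labels an input at random, using the probability attached to the first rule that the input satisfies. Kearns and Schapire (1994) learn such lists in polynomial time when the rules are sorted from most to least decisive, and ask whether arbitrary lists can be learned. We show that the problem is hard even when the inputs are known to be uniform. If each rule reads two ternary attributes, or three Boolean attributes, statistical query learning to accuracy $1/n$ has complexity $2^{(\log n)^{1+\Omega(1)}}$, already for label probabilities in $\{0,\frac12,1\}$. Over large alphabets, a polynomial-time learner for two-attribute rules would solve Learning Parity with Noise in dimension $\lambda$ in time $2^{\lambda^{1-\Omega(1)}}$. In the other direction, we learn lists of one-attribute rules in polynomial time under every product distribution. The hard lists begin with rules that check the transcript of a secure multiparty computation. This lets a list reweight its own inputs without exposing the weights to low-order statistics.

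## 1 Introduction

Decision lists (Rivest, 1987) are a basic efficiently learnable class. A list scans a sequence of tests and outputs the value attached to the first test that holds. In the probabilistic version (Kearns & Schapire, 1994; Yamanishi, 1992), this value is the probability of a positive label. For example, a clinical list may check several combinations of symptoms in order and report a risk for the first match.

Polynomially many examples suffice to learn these lists, but finding the right order is a computational problem. Kearns & Schapire (1994) solve it for *converging* lists, whose probabilities move steadily closer to a known center. They ask whether arbitrary lists can also be learned efficiently. We know of no published answer, even for a fixed input distribution.

We study the case that appears most favorable to the learner, in which the inputs are uniform and each rule reads only a few attributes. Hardness in this case answers the question of Kearns and Schapire. It also shows that neither independence of the attributes nor full knowledge of their distribution removes the difficulty.

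Fixing the distribution takes away the main tool of distribution-free lower bounds. There, one can weight the inputs so that the contributions of different rules cancel in every low-order statistic. Under the uniform distribution, the list must create these weights itself, by assigning a fair coin to unwanted inputs. This raises two obstacles. First, the filtering rules may introduce low-order correlations of their own. Second, every constraint discards probability mass, while the remaining correlations must be superpolynomially smaller than the mass that survives.

We overcome the first obstacle by letting the filter check a private computation. For the second, we construct weights that cancel to precision $2^{-\Omega(L)}$ and can be imposed while retaining mass $2^{-L^{1-\Omega(1)}}$.

Our results are the following.

- **Statistical query hardness.** Under the uniform distribution, superpolynomially many queries or superpolynomial precision are needed for rules on two attributes with at least three values, or on three Boolean attributes (Theorem 1).
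- **Computational hardness.** Assuming subexponential hardness of Learning Parity with Noise (LPN), two-attribute rules cannot be learned under the uniform distribution in time polynomial in the number of attributes, the alphabet size and the inverse accuracy (Theorem 2). The hypothesis may have any form.
- **Algorithms.** One-attribute rules are learnable in polynomial time under any unknown product distribution (Theorem 3). Thus the statistical query threshold is exact for every alphabet of size at least three. For fixed width and alphabet, quasi-polynomial time suffices under the uniform distribution (Theorem 4).

## 2 Related Work

**Learning with label noise.** Feldman (2011) and Chen et al. (2020) prove query lower bounds that apply to Massart noise. Their noise functions are not required to be decision lists. Diakonikolas et al. (2022) prove cryptographic hardness for Massart halfspaces. Closest to our work, Diakonikolas et al. (2025) prove a statistical query lower bound for three-class linear classification with random noise. They use a class whose noisy label distribution is a mixture of those of the other classes, and our fair-coin rules play the same role. In the last two works, the input distribution depends on the hidden target. Ours is fixed. Hardness results for DNF formulas, juntas and decision trees (Daniely & Vardi, 2021; Vardi, 2026) concern richer classes: lists of bounded width are efficiently learnable when labels are deterministic.

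**Polynomial approximation and private computation.** Our signed rules compute a variant of the ODD-MAX-BIT function of Beigel (1994). We use the dual polynomial for OR (Špalek, 2008; Bun & Thaler, 2013) and iterate it as in Thaler (2016). Ordering conjunctions lexicographically to obtain many levels from few variables follows Podolskii (2009). Our filter uses the protocol of Ben-Or et al. (1988), with the multiplication step of Gennaro et al. (1998). Checking a computation locally while hiding it from a few probes is the idea of Ishai et al. (2003; 2007). Our additions are a cancelling weight function with small circuit complexity, and its realization inside a decision list.

## 3 Problem Formulation

An input is $x\in\Sigma^n$, where $\Sigma=\{0,\dots,q-1\}$. A *test of width $w$* is a conjunction of at most $w$ conditions of the form $x_i=b$. A *list of width $w$* is a sequence of rules $(T_j,v_j)$, where $T_j$ is such a test, $v_j\in[-1,1]$, and every input satisfies some test. It defines $p(x)=v_j$ for the first test $T_j$ that holds. The label $y\in\{-1,1\}$ satisfies $\mathbb E[y\mid x]=p(x)$. Thus the values $-1,0,1$ correspond to the label probabilities $0,\frac12,1$.

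The learner receives independent examples $(x,y)$ and outputs a circuit $h$. Following Kearns & Schapire (1994), we consider two goals.

- An *$\varepsilon$-accurate model* satisfies $\mathbb E|h-p|\le\varepsilon$.
- An *$\varepsilon$-accurate decision rule* is $\{-1,1\}$-valued and has error within $\varepsilon$ of the Bayes error. Equivalently, $\mathbb E[hp]\ge\mathbb E|p|-2\varepsilon$.

The sign of an accurate model is an accurate decision rule. Our algorithms find models. Our lower bounds apply to finding decision rules with probability $2/3$.

A statistical query (SQ) algorithm (Kearns, 1998) submits functions $\varphi(x,y)\in[-1,1]$ and receives their expectations up to an additive tolerance.

In LPN of dimension $\lambda$, one receives samples $(u,b)$ with $u$ uniform in $\mathbb F_2^\lambda$. The task is to distinguish, with constant advantage, independent uniform bits $b$ from $b=\langle u,s\rangle+e$. Here $s$ is a fixed random secret, and the errors $e$ are independent Bernoulli variables with a constant mean $\eta<\frac12$. The best known running time is $2^{O(\lambda/\log\lambda)}$ (Blum et al., 2003). By *subexponential hardness* we mean that time $2^{O(\lambda^{1-c})}$ is insufficient for every constant $c>0$.

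An *$m$-junta* is a function of at most $m$ coordinates. We view $\Sigma$ as an abelian group with identity $0$ and write Fourier expansions as $P=\sum_\theta\hat P(\theta)\chi_\theta$. The number of attributes on which $\chi_\theta$ depends is $|\theta|$. Circuits have fan-in two, and $|C|$ counts all wires of $C$, including inputs. Logarithms are to base two.

## 4 A Hard List for the Uniform Distribution

In this section $q$ is a constant. We construct a list that is nonzero on noticeable mass and has almost no correlation with any small junta. The proofs are in Appendix A.

### 4.1 Cancelling Weights

For $z\in\mathbb Z_{\ge0}^k$, define its *height* as $\|z\|=\max_i z_i$. The informative part of our list will output $(-1)^{\|z\|}$.

**Lemma 1 (Cancelling Weights).** *Let $m\ge1$, $k\ge(8q+1)m^2$, $L\ge2$ and $G=\lceil k\log(3L)\rceil$. There is a finitely supported $W:\mathbb Z_{\ge0}^k\to\mathbb Q$ with the following properties.*

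*(i) $\sum_z(-q)^{-\|z\|}W(z)\varphi(z)=0$ for every $m$-junta $\varphi$.*

*(ii) $W(z)\ge0$ whenever $\|z\|<L$. Also, $W(0)=1$ and $\sum_z|W(z)|\le4qL^k$.*

*(iii) If $W(z)\ne0$, then at most $m$ coordinates satisfy $z_i<\|z\|-G$.*

*(iv) In time $(k\log L)^{O(1)}$, one can construct a circuit $C_W$ such that $\#\{r:C_W(z,r)=1\}=\kappa W(z)$ whenever $\|z\|<L$. Here $\kappa>0$ does not depend on $z$.*

**Remark.** Property (iv) is what makes these weights usable under the uniform distribution. They span $L$ heights, yet their circuit size is polylogarithmic in $L$. Property (iii) says that the height is close to the average coordinate. This will let us produce most of the factor $q^{-\|z\|}$ one coordinate at a time.

### 4.2 Imposing Weights Privately

**Lemma 2 (Private Counting).** *Given a circuit $C(a,r)$ and $m\ge2$, one can construct in polynomial time a 3-CNF formula $\Phi(a,\omega)$, with $|C|\,m^{O(1)}$ variables and clauses, such that:*

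*(i) $\#\{\omega:\Phi(a,\omega)=1\}=\kappa'\,\#\{r:C(a,r)=1\}$, where $\kappa'>0$ does not depend on $a$.*

*(ii) For any $m$ variables of $\Phi$, there is a set $H$ of at most $m$ positions of $a$ with the following property. If $a$ admits a solution and $\omega$ is a uniform solution, then the joint distribution of these variables depends only on $a_H$.*

### 4.3 The List

Call $(q,w)$ a *hard pair* if $q=2,w=3$, or if $q\ge3,w=2$. For a large integer $d$, set
$$m=4d,\qquad k=d^A,\qquad L=d^B,\qquad R=\sqrt L,\qquad D=L/d.$$
Here $A\ge3$ and the even number $B\ge2A$ are integer constants fixed in the proof. Take $W$, $G$ and $C_W$ from Lemma 1.

For $z\in\{0,\dots,L-1\}^k$, write $z_i=Rz_i'+z_i''$ with digits in $\{0,\dots,R-1\}$. The encoding $a(z)$ consists of the bits
$$a'_{i,j}=\mathbf 1[z_i'\ge j],\qquad a''_{i,j}=\mathbf 1[z_i''\ge j]\qquad(i\in[k],\ 0\le j<R).$$
Define the integers $e(z)=\frac Rk\sum_i z_i'$ and $\Delta=G+R+mL/k$. Let $C(a,(r,r'))$ accept when $a=a(z)$ for some $z$, $C_W(z,r)=1$, and $r'$ encodes a string in $\Sigma^\Delta$ whose first $\|z\|-e(z)$ symbols are zero. Apply Lemma 2 to $C$ with parameter $3d$ to obtain $\Phi$.

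Each variable of $\Phi$ is an attribute. The list $P$ has three groups of rules, in this order.

1. **Consistency rules, with value 0.** If $q=2$, the tests are the negated clauses of $\Phi$. If $q\ge3$, we first test whether a variable of $\Phi$ lies outside $\{0,1\}$. Each clause also gets a *selector* attribute, which must hold the index of its first true literal. We test whether the selector is out of range, names a false literal, or names a literal after a true one. These tests have width at most two.
2. **Coin rules, with value 0.** For each $i\in[k]$ and $1\le j<R$, add $R/k$ *coin* attributes. For each such coin and each $b\ne0$, test whether $a'_{i,j}=1$ and the coin equals $b$.
3. **Signed rules.** For $t=L-1,\dots,0$, write $t=Rt'+t''$ in digits. For each $i$, the test $a'_{i,t'}=a''_{i,t''}=1$ has value $(-1)^t$.

A default rule with value $1$ ends the list. We call the attributes other than coins the *core*. There are $K_0$ core attributes and $K$ attributes in total.

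**Lemma 3 (The Hard List).** *For every hard pair, $A$ and $B$ can be chosen so that, for all large $d$, the list $P:\Sigma^K\to\{-1,0,1\}$ has width $w$, is constructible in time $\mathrm{poly}(d)$, and satisfies $K\le2L$ and $q^{K_0}\le2^D$. Under the uniform distribution:*

*(i) $\mathbb E|P|\ge2^{-D}$.*

*(ii) $\sum_{|\theta|\le d}|\hat P(\theta)|\le2^{-L/4}$.*

*(iii) For each core assignment $\xi$, one can efficiently compute $c_\xi\in\{-1,0,1\}$ and a set of coins $V_\xi$ such that $P(\xi,\cdot)=c_\xi\mathbf 1[\text{all coins in }V_\xi\text{ are }0]$. In particular, $\sum_\theta|\hat P(\theta)|\le2^D$.*

## 5 Lower Bounds for Probabilistic Decision Lists

We now hide the attributes of $P$ in two different ways. The proofs are in Appendix B.

### 5.1 Statistical Queries

Placing the attributes of $P$ at unknown positions gives an unconditional bound.

**Theorem 1 (SQ Lower Bound).** *For every hard pair $(q,w)$, there is $c>0$ such that the following holds for all large $n$. Suppose an SQ algorithm finds a $\frac1n$-accurate decision rule, under the uniform distribution on $\Sigma^n$, for every width-$w$ list with values in $\{-1,0,1\}$. Then it uses more than $2^{(\log n)^{1+c}}$ queries, or tolerance below $2^{-(\log n)^{1+c}}$.*

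All fair-coin rules in these lists come first. If they came last, the lists would be converging and hence efficiently learnable.

The theorem also gives a fixed-distribution version of the three-class hardness result of Diakonikolas et al. (2025).

**Corollary 1.** *Regard the values $1,-1,0$ as three classes. Corrupt the class by the noise matrix with rows $(0.6,0,0.4)$, $(0,0.6,0.4)$ and $(0.3,0.3,0.4)$. The bound of Theorem 1 also holds for reaching classification error within $\frac1n$ of optimal. When all width-$w$ tests are used as features, the targets are three-class linear classifiers under one fixed input distribution.*

### 5.2 General Algorithms

For computational hardness, we make each attribute of $P$ a secret function of one larger attribute.

**Theorem 2 (Hardness from LPN).** *There is $c>0$ such that the following holds. If $\varepsilon$-accurate decision rules for width-two lists can be found under the uniform distribution on $\Sigma^n$ in time $\mathrm{poly}(n,q,1/\varepsilon)$, then LPN can be solved in time $2^{O(\lambda^{1-c})}$. It suffices that the learner handles lists with three values $-\gamma,0,\gamma$.*

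**The question of Kearns and Schapire.** Replace $x$ by the truth values of all width-two tests, of which there are at most $(nq+1)^2$. The target becomes a list whose tests are single Boolean variables. Hence, under subexponential hardness of LPN, arbitrary probabilistic decision lists are not learnable in polynomial time, even for a known and efficiently samplable input distribution.

## 6 Efficient Learning for Probabilistic Decision Lists

### 6.1 Algorithm for Width One

The algorithm of Rivest (1987) repeatedly finds a test on which the target is constant. Random labels hide this constancy. For width one and independent attributes, however, constancy can be detected from covariances with single tests.

Let $N=nq$ be the number of tests $x_i=b$, and identify each test with the set on which it holds. For $V\subseteq\Sigma^n$, define
$$\Gamma(V)=\max_T\big|\Pr[V]\,\mathbb E[y\mathbf 1_{V\cap T}]-\Pr[V\cap T]\,\mathbb E[y\mathbf 1_V]\big|,$$
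where $T$ ranges over these $N$ tests.

**Algorithm 1.** Estimate each expectation with tolerance $\tau=\varepsilon^2/(100qN^4)$, and clip it to $[-1,1]$. Set $U=\Sigma^n$ and repeat $N$ times:

1. Choose an unused test $T$ that minimizes the estimate of $\Gamma(U\cap T)$.
2. Let $\hat m$ and $\hat y$ estimate $\Pr[U\cap T]$ and $\mathbb E[y\mathbf 1_{U\cap T}]$. Append the rule $(T,v)$, where $v\in[-1,1]$ minimizes $|v\hat m-\hat y|$.
3. Replace $U$ by $U\setminus T$.

### 6.2 Theoretical Guarantees

**Theorem 3 (Width One).** *For every width-one list and every unknown product distribution on $\Sigma^n$, Algorithm 1 returns an $\varepsilon$-accurate model using $O(N^3)$ statistical queries. It can therefore be run on examples in time $\mathrm{poly}(n,q,1/\varepsilon,\log(1/\delta))$, with failure probability $\delta$.*

**Theorem 4 (Bounded Width).** *For fixed $q$ and $w$ and for $\varepsilon\le\frac12$, an SQ algorithm finds an $\varepsilon$-accurate model of any width-$w$ list under the uniform distribution, with time and inverse tolerance $(nq)^{O(\log(1/\varepsilon))}$.*

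The proofs are in Appendix C. Theorem 4 is an application of the low-degree algorithm of Linial et al. (1993). Together with Theorem 1, it places the SQ complexity of every hard pair, at accuracy $1/n$, between $2^{(\log n)^{1+c}}$ and $2^{O(\log^2n)}$.

## 7 Conclusion

Probabilistic decision lists are hard to learn even from uniform inputs. For alphabets of size at least three, SQ hardness begins exactly when a rule can read two attributes.

Three questions remain. We do not resolve Boolean lists of width two, for which our consistency rules are unavailable. We have not optimized the exponent $c$. Finally, our LPN reduction uses a growing alphabet, so for fixed alphabets under the uniform distribution we prove only SQ hardness.

# Appendix

## A Proofs for the Hard List

### A.1 Proof of Lemma 1

We first give the form of the dual polynomial for OR that we need (Špalek, 2008; Bun & Thaler, 2013).

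**Lemma 4.** *If $k\ge(8q+1)m^2$, there are $\alpha\in(0,\frac1{2q}]$ and distributions $\mathcal P,\mathcal N$ on nonempty subsets of $[k]$ such that*
$$f(\emptyset)=(1+\alpha)\,\mathbb E_{I\sim\mathcal P}f(I)-\alpha\,\mathbb E_{I\sim\mathcal N}f(I)$$
*for every $m$-junta $f$ of the indicator vector of $I$. Both distributions draw a size and then a uniform set of that size. The size probabilities and $\alpha$ are rationals computable in time $\mathrm{poly}(k)$.*

*Proof.* A monomial of degree $j$ has average $\binom tj/\binom kj$ over sets of size $t$. Hence the average of $f$ over these sets is a polynomial $\bar f(t)$ of degree at most $m$.

Put $b=8q+1$, and interpolate at $t_0=1$ and $t_j=bj^2$ for $j\in[m]$. This gives
$$\bar f(0)=\sum_{j=0}^m\ell_j\bar f(t_j),\qquad \ell_j=\prod_{i\ne j}\frac{t_i}{t_i-t_j}.$$
We have $\sum_j\ell_j=1$, $\ell_0>0$ and $\ell_1<0$. For $j\ge1$,
$$|\ell_j|=\frac1{bj^2-1}\cdot\frac{2(m!)^2}{(m-j)!\,(m+j)!}\le\frac2{8qj^2}.$$
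Thus the negative coefficients have total magnitude $\alpha\le\frac1{2q}$, and the positive ones sum to $1+\alpha$. Normalizing the two groups gives the size distributions of $\mathcal N$ and $\mathcal P$. ∎

*Proof of Lemma 1.* We treat finitely supported functions as signed measures. Write $\nu\equiv\nu'$ if $\nu$ and $\nu'$ give the same integral to every $m$-junta.

**Raising.** To *raise* $I$ in $z$ is to replace the coordinates in $I$ by $\|z\|+1$. Let $\mathsf P\delta_z$ and $\mathsf N\delta_z$ be the laws obtained by raising $I\sim\mathcal P$ and $I\sim\mathcal N$, and extend both maps linearly. Each increases the height by exactly one. By Lemma 4, every $\nu$ satisfies
$$\nu\equiv(1+\alpha)\mathsf P\nu-\alpha\mathsf N\nu.\tag{1}$$

**Flattening.** Call $z$ *flat* if at most $m$ coordinates are below $\|z\|$. Let $z^T$ agree with $z$ on $T$ and equal $\|z\|$ elsewhere. With $t=\|z\|$, expand
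$$\delta_z=\bigotimes_i\big(\delta_t+(\delta_{z_i}-\delta_t)\big).$$
A term with more than $m$ difference factors integrates to zero against an $m$-junta, because one of those factors is summed out. Therefore
$$\delta_z\equiv\mathsf C\delta_z:=\sum_{|S|\le m}\sum_{T\subseteq S}(-1)^{|S\setminus T|}\delta_{z^T}.\tag{2}$$
This sum has at most $3^k$ terms. Since $k>m$, all its points are flat and have height $\|z\|$.

**Property (i).** Applying (1) repeatedly and then (2) gives
$$\delta_z-(1+\alpha)\sum_{g=1}^G(-\alpha)^{g-1}\mathsf P\mathsf N^{g-1}\delta_z-(-\alpha)^G\mathsf C\mathsf N^G\delta_z\equiv0.\tag{3}$$
Let $F$ be the set of flat points of height below $L$, and let $\beta=q\alpha\le\frac12$. Define
$$W=\mathbf 1_F+q(1+\alpha)\sum_{g=1}^G\beta^{g-1}\mathsf P\mathsf N^{g-1}\mathbf 1_F-\beta^G\mathsf C\mathsf N^G\mathbf 1_F.\tag{4}$$
Multiply (3) by $(-q)^{-\|z\|}$ and sum over $z\in F$. The $g$-th summand lives at height $\|z\|+g$, and the last term lives at height $\|z\|+G$. The resulting measure is thus $z\mapsto(-q)^{-\|z\|}W(z)$, which proves (i).

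**Properties (ii) and (iii).** The last term of (4) is supported on flat points and has total variation at most $2^{-G}3^kL^k\le1$. Below height $L$ it is therefore dominated by $\mathbf 1_F$. The other terms are nonnegative, so $W\ge0$ there. Only the first term has mass at $0$, so $W(0)=1$. Moreover,
$$\sum_z|W(z)|\le L^k\big(1+2q(1+\alpha)\big)+1\le4qL^k.$$
Every point in the support of $W$ arises from a flat point by at most $G$ raises. Raising never decreases a coordinate, which gives (iii).

**Property (iv).** Let $r$ consist of the following independent choices:

- a uniform $z^0\in\{0,\dots,L-1\}^k$;
- sets $I_1,\dots,I_G\sim\mathcal N$ and $I\sim\mathcal P$;
- a uniform pair $T\subseteq S\subseteq[k]$.

Obtain $z^g$ by raising $I_g$ in $z^{g-1}$, and obtain $\tilde z^g$ by raising $I$ in $z^{g-1}$. Set
$$\begin{aligned}Y(z,r)=\mathbf 1_F(z)+L^k\mathbf 1_F(z^0)\Big(&q(1+\alpha)\sum_{g=1}^G\beta^{g-1}\mathbf 1[\tilde z^g=z]\\&-\beta^G3^k(-1)^{|S\setminus T|}\mathbf 1\big[|S|\le m,\ (z^G)^T=z\big]\Big).\end{aligned}$$
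By (4), $\mathbb E_rY(z,r)=W(z)$. If $\|z\|<L$, the last indicator can be nonzero only for $z\in F$, and its total coefficient has magnitude at most one. Hence $Y(z,r)\ge0$ for every $r$.

A set from $\mathcal P$ or $\mathcal N$ can be generated by choosing its size with one uniform integer and taking a prefix of a uniform permutation. So $r$ can be represented as a uniform element of a fixed product of integer intervals. The length of $r$, the time to compute $Y$, and the length of a common denominator $Q$ of all its values are $(k\log L)^{O(1)}$.

Let $C_W$ accept $(z,(r,j))$ when $r$ lies in this product and $1\le j\le QY(z,r)$. The number of accepted pairs $(r,j)$ is a fixed positive multiple of $W(z)$. ∎

### A.2 Proof of Lemma 2

Replace each bit of $r$ by the XOR of $m+1$ new input bits. This multiplies all counts by the same factor. For a fixed $a$ and a uniform accepted string, any $m$ of the new bits are uniform and independent. Write the resulting circuit with NAND gates.

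**The protocol.** Take a field of characteristic two and size $O(m)$ that contains $2m+1$ distinct nonzero points. There is one *server* for each point, one *client* for each input bit, and one *referee*. To *share* a value, a party draws a uniform polynomial of degree at most $m$ with that constant term, and sends each server its evaluation.

Each client shares its bit. Suppose the inputs of a gate are shared by polynomials $f$ and $g$. Each server shares its own evaluation of $1-fg$. Each server then combines the $2m+1$ shares it receives, using the Lagrange coefficients for evaluation at zero. Since $1-fg$ has degree at most $2m$, the servers now hold a sharing of $1-f(0)g(0)$ of degree at most $m$. Finally, they send their output shares to the referee, who checks that the constant term is $1$.

**The formula.** Implement every party by a Boolean circuit, using $|C|\,m^{O(1)}$ wires in total. The variables of $\Phi$ are these wires, including the bits of $a$. Its clauses require every gate to be correct and the referee to accept. For each $a$, solutions correspond bijectively to an accepted auxiliary string together with an arbitrary choice of the parties' random bits. This proves (i).

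**Privacy.** Any $m$ wires belong to the referee, a set of at most $m$ clients, and a set of exactly $m$ servers. Call these clients and servers *observed*, and fix an accepted input.

When an unobserved party shares a value, its $m$ fresh coefficients are in bijection with the $m$ shares sent to the observed servers. These shares are therefore uniform, conditionally on the preceding execution and on the observed parties' random bits. So all such shares, together with those random bits, are jointly uniform for every input.

These uniform variables and the observed clients' inputs determine all wires of the observed parties. They also determine the referee's wires. Indeed, the output polynomial has degree at most $m$, its constant term is $1$, and $m$ other evaluations are known.

Thus the law of the chosen wires depends only on the observed clients' inputs. Now average over a uniform accepted auxiliary string. Its observed bits are uniform, so only the dependence on at most $m$ bits of $a$ remains. This proves (ii). ∎

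### A.3 Proof of Lemma 3

**Size.** Decoding $a$ and checking $r'$ give
$$|C|\le(k\log L)^{O(1)}+O\big((kR+\Delta)\log L\big).$$
For large $d$ we have $\log L\le d$. By Lemma 2,
$$K_0\le d^{c_0}\big(k^{c_0}+kR+L/k\big)$$
for an integer constant $c_0$ independent of $A$ and $B$. Choose $A=c_0+3$, and then choose $B$ large enough that each of the three terms contributes at most $L/d^3$. For large $d$, this gives $K_0\le L/d^2$ and $q^{K_0}\le2^D$. There are fewer than $L$ coins, so $K\le2L$.

**Weights.** Let $\mathcal S$ be the event that no rule of value zero fires. Outside $\mathcal S$ we have $P=0$. On $\mathcal S$, the formula $\Phi$ holds, any selectors are uniquely determined, and $a=a(z)$ for some $z$ with $\|z\|<L$ and $W(z)>0$.

A signed rule indexed by $(t,i)$ can fire only if $z_i\ge t$, and its test holds if $z_i=t$. Hence $P=(-1)^{\|z\|}$ on $\mathcal S$.

By Lemma 1(iii), every such $z$ satisfies
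$$0\le\|z\|-e(z)=\frac1k\sum_i\big(\|z\|-Rz_i'\big)\le G+R+\frac{mL}k=\Delta.$$
So the number of accepted pairs $(r,r')$ is proportional to $W(z)q^{e(z)-\|z\|}$. By Lemma 2(i), the same is true of the number of consistent core assignments.

The coin rules require exactly $e(z)$ coins to be zero, which has probability $q^{-e(z)}$. Consequently, for some constant $\kappa_0$,
$$\Pr[\mathcal S\text{ and }a=a(z)]=\kappa_0\,q^{-\|z\|}W(z)\qquad(\|z\|<L).\tag{5}$$
At $z=0$ there is a consistent core assignment, and no coin is constrained. Since $W(0)=1$, we obtain $q^{-K_0}\le\kappa_0\le1$. This proves (i).

**Correlations.** Let $\varphi$ be a complex-valued $d$-junta with $|\varphi|\le1$. On $\mathcal S$, each selector is a function of at most three variables of $\Phi$. Thus $\varphi$ reads at most $3d$ variables of $\Phi$ and at most $d$ coins.

Condition on $\mathcal S$ and $a=a(z)$. Then $\omega$ is a uniform solution, and the coins are independent of it and of each other. Each coin is zero or uniform, according to one bit of $a$. By Lemma 2(ii), the conditional mean of $\varphi$ depends on a fixed set of at most $4d$ bits of $a$.

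Each bit of $a(z)$ depends on one coordinate of $z$. The conditional mean is therefore an $m$-junta $\varphi'(z)$. Set it to zero on patterns of these coordinates that do not occur, so that $|\varphi'|\le1$ everywhere. By (5) and Lemma 1(i) and (ii),
$$\big|\mathbb E[P\varphi]\big|=\kappa_0\Big|\sum_{\|z\|\ge L}(-q)^{-\|z\|}W(z)\varphi'(z)\Big|\le4qL^k2^{-L}\le2^{-L/2}.$$
For large $d$, at most $(qK)^d\le2^{L/4}$ characters have $|\theta|\le d$. This proves (ii).

Finally, fixing the core determines whether it is consistent, which coins must be zero, and which signed rule is first. This gives the formula in (iii). The indicator of a subcube has Fourier $\ell_1$-norm one, so $\sum_\theta|\hat P(\theta)|\le q^{K_0}\le2^D$. ∎

## B Proofs for the Lower Bounds

### B.1 Proof of Theorem 1 and Corollary 1

We use the Fourier argument of Blum et al. (1994). Choose the largest $d$ with $2^D\le n/10$. Since $D=d^{B-1}$, for large $n$ we have $D\ge\frac12\log n$ and $M:=\lfloor n/K\rfloor\ge\sqrt n$.

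Arrange $KM$ of the attributes in $K$ rows. For $\sigma\in[M]^K$, define
$$p_\sigma(x)=P(x_{1,\sigma_1},\dots,x_{K,\sigma_K}).$$
This is a width-$w$ list with $\mathbb E|p_\sigma|\ge10/n$.

Fix $\psi:\Sigma^n\to[-1,1]$, and let $\sigma$ be uniform. Each $\chi_\theta$ is placed uniformly on one of $M^{|\theta|}$ distinct characters. By Parseval's identity and Cauchy–Schwarz, its expected absolute correlation with $\psi$ is at most $M^{-|\theta|/2}$. Lemma 3 then gives
$$\mathbb E_\sigma\big|\mathbb E_x[p_\sigma\psi]\big|\le2^{-L/4}+2^DM^{-d/2}\le2n^{-d/8}.\tag{6}$$

Consider an algorithm with at most $Q=n^{d/20}$ queries of tolerance at least $1/Q$, and fix its random bits. Write each query as $\varphi_0(x)+y\psi(x)$, where $|\psi|\le1$, and answer it by $\mathbb E\varphi_0$. The resulting queries and output $h$ do not depend on $\sigma$.

Apply (6) and Markov's inequality to each $\psi$ and to $h$. Except with probability $2Q(Q+1)n^{-d/8}=o(1)$ over $\sigma$, all answers are valid and
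$$|\mathbb E[hp_\sigma]|\le1/Q<1/n.\tag{7}$$
An accurate decision rule needs $\mathbb E[hp_\sigma]\ge8/n$. Now average over the random bits. For some $\sigma$, the algorithm fails with probability $1-o(1)$ against the oracle that gives these answers whenever they are valid. For large $n$ we have $Q\ge2^{(\log n)^{1+1/B}}$, which proves Theorem 1.

For Corollary 1, the noisy class is obtained by replacing $y$ with $0$ independently with probability $0.4$. Its queries can thus be simulated with the same tolerance, and (7) applies. A classifier $h$ with values in $\{-1,0,1\}$ has accuracy
$$0.4-0.1\,\mathbb E|h|+0.3\,\mathbb E[hp_\sigma].$$
By (7), this is below $0.4+0.3/n$. The optimum is $0.4+0.2\,\mathbb E|p_\sigma|\ge0.4+2/n$.

To write the target as a linear classifier, give class $v$ the score $\sum_{j:v_j=v}2^{-j}T_j(x)$. The first satisfied test outweighs all later ones. ∎

### B.2 Proof of Theorem 2

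Use Lemma 3 with $q=4$ and $\Sigma=\mathbb F_2^2$. Take the least $d$ with $L=d^B\ge\lambda$. Pad the secret with zeros and the sample vectors with uniform bits, so that the dimension is $L=dD$.

Let $\mathbb F=\mathbb F_{2^D}$. Using a basis and its trace-dual, we can write an LPN sample as
$$u\in\mathbb F^d,\qquad b=\sum_{i=0}^{d-1}\mathrm{Tr}(u_is_i)+e.$$
Put $s(\pi)=\sum_{i<d}s_i\pi^i$, and fix distinct $\pi_1,\dots,\pi_{2K}\in\mathbb F$. Splitting a secret into blocks and encoding it by a Vandermonde matrix are ideas from reductions to sparse noisy equations (Jain et al., 2024; Bangachev et al., 2024).

**The target.** An input $x$ consists of $2K$ pairs $(t_j,o_j)\in\mathbb F\times\mathbb F_2$. Group them two at a time into $K$ attributes, each with $2^{2D+2}$ values. Define
$$X_j=o_j+\mathrm{Tr}\big(t_js(\pi_j)\big).$$
For every secret, a uniform $x$ gives a uniform $X\in(\mathbb F_2^2)^K$.

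Let $\gamma=(1-2\eta)4^{-K_0}$ and $p(x)=\gamma P(X)$. Each symbol of $X$ is a function of one attribute of $x$. Hence each rule of $P$ can be replaced by consecutive rules of width at most two on $x$. So $p$ is a width-two list with $\mathbb E|p|\ge\gamma2^{-D}$.

**Generating an example.** Draw a uniform core assignment $\xi$. Draw a uniform $\theta\in\mathbb F_2^{2K}$ supported on the core and on $V_\xi$. Set $\zeta=c_\xi(-1)^{\langle\theta,(\xi,0)\rangle}$. Expanding each subcube indicator in Lemma 3(iii) shows that, for every $\theta_0$,
$$\mathbb E\big[\zeta\,\mathbf 1[\theta=\theta_0]\big]=4^{-K_0}\hat P(\theta_0).\tag{8}$$

If $\zeta=0$ or $|\theta|\le d$, output a uniform $x$ with an independent fair label. Otherwise, take a fresh sample $(u,b)$. Choose $o$ uniformly, and choose $t$ uniformly among the solutions of
$$\sum_j\theta_jt_j\pi_j^i=u_i\qquad(0\le i<d).\tag{9}$$
Output $x=(t,o)$ and $y=\zeta(-1)^{b+\langle\theta,o\rangle}$.

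In this second case, $\theta$ has more than $d$ nonzero bits. The linear map in (9) is then surjective, by the Vandermonde determinant. Since $u$ is uniform, $x$ is uniform and independent of $(\xi,\theta)$.

If $b$ is an independent uniform bit, then $y$ is a fair label independent of $x$. If $b$ is an LPN label, then (9) gives $b+\langle\theta,o\rangle=\langle\theta,X\rangle+e$. By (8),
$$\mathbb E[y\mid x]=\gamma\sum_{|\theta|>d}\hat P(\theta)\chi_\theta(X).$$
By Lemma 3(ii), each example is then within total variation distance $2^{-L/4}$ of an example from $p$.

**The distinguisher.** Run the learner with $\varepsilon=\gamma2^{-D}/4$, stopping it at its time bound. Estimate $\mathbb E[hy]$ on $O(\varepsilon^{-2})$ fresh examples, and accept if the estimate is at least $\varepsilon$.

Since $4^{K_0}\le2^D$, the total time and number of examples are $2^{O(D)}$. In the LPN case, all examples together are within distance $2^{O(D)-dD/4}=o(1)$ of examples from $p$. On such examples, the learner achieves $\mathbb E[hp]\ge2\varepsilon$ with probability at least $2/3$. By Hoeffding's inequality, we accept with probability at least $0.6$. In the uniform case $\mathbb E[hy]=0$, and we accept with probability at most $0.1$.

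Finally, $D=O(\lambda^{1-1/B})$, which proves the theorem. ∎

## C Proofs for the Learning Algorithms

### C.1 Proof of Theorem 3

By deleting repeated tests and expanding the default rule, we may assume that the target uses each of the $N$ tests exactly once.

**Lemma 5 (Detecting Constancy).** *Suppose the distribution is a product, $p$ has width one, and $|\mathrm{Cov}(p,\mathbf 1_T)|\le\rho$ for each of the $N$ tests $T$. Then $\mathbb E|p-\mathbb Ep|\le2qN^2\rho$.*

*Proof.* Let $A_j$ be the event that no rule before $j$ fires, and consider those $j$ with $\Pr[A_j]>0$. Put $m_j=\Pr[A_j\cap T_j]$ and $\mu_j=\mathbb E[p\mid A_j]$.

Suppose $T_j$ is the test $x_i=b$, and let $S$ be the set of values of $x_i$ not tested earlier. Define
$$\varphi=\mathbf 1[x_i=b]-\Pr[x_i=b\mid x_i\in S]\,\mathbf 1[x_i\in S].$$
This function has mean zero, so $|\mathbb E[p\varphi]|\le(1+q)\rho\le2q\rho$.

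Condition on all attributes other than $x_i$. If they satisfy an earlier test, then $p$ is constant over $x_i\in S$, and the conditional mean of $p\varphi$ is zero. Hence
$$\mathbb E[p\varphi]=\mathbb E[p\varphi\mathbf 1_{A_j}]=m_j(v_j-\mu_j).$$
When $\Pr[A_{j+1}]>0$, the law of total expectation also gives
$$\Pr[A_{j+1}](\mu_j-\mu_{j+1})=m_j(v_j-\mu_j).$$
Since $m_j\le\Pr[A_{l+1}]$ for all $l<j$, we obtain
$$m_j|v_j-\mu_1|\le m_j|v_j-\mu_j|+\sum_{l<j}\Pr[A_{l+1}]\,|\mu_{l+1}-\mu_l|\le2qN\rho.$$
Summing over $j$ proves the lemma. ∎

*Proof of Theorem 3.* Every candidate region $V=U\cap T$ is a product set. If it has positive probability, the conditional distribution on $V$ is again a product, and
$$\Gamma(V)=\Pr[V]^2\max_{T'}\big|\mathrm{Cov}(p,\mathbf 1_{T'}\mid V)\big|.$$
With $\mu=\mathbb E[p\mid V]$, Lemma 5 gives
$$\mathbb E\big[|p-\mu|\mathbf 1_V\big]\le\min\Big\{2\Pr[V],\ \frac{2qN^2\Gamma(V)}{\Pr[V]}\Big\}\le2N\sqrt{q\Gamma(V)}.\tag{10}$$

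Consider the unused test that comes first in the target. All earlier tests fail on $U$, so $p$ is constant on its candidate region, and $\Gamma=0$ there. Each estimate of $\Gamma$ has error at most $4\tau$. The chosen region therefore has $\Gamma(V)\le8\tau$.

Also, $|\mu\hat m-\hat y|\le2\tau$, so the chosen value satisfies $\Pr[V]\,|v-\mu|\le4\tau$. The $N$ chosen regions partition $\Sigma^n$. By (10),
$$\mathbb E|h-p|\le N\big(2N\sqrt{8q\tau}+4\tau\big)\le10N^2\sqrt{q\tau}=\varepsilon.$$
Each round uses $O(N^2)$ queries, which can be answered from fresh examples by Hoeffding's inequality. ∎

### C.2 Proof of Theorem 4

Evaluate the list adaptively. In each round, read the unread attributes of the first test that is not yet falsified. Given the past, this test holds with probability at least $q^{-w}$, and in that case $p(x)$ is determined.

Stop after $t=\lceil q^w\ln(4/\varepsilon^2)\rceil$ rounds, and output zero if no rule has fired. This is a decision tree of depth at most $wt$, and its squared $L_2$ distance from $p$ is at most $\varepsilon^2/4$. Hence $p$ has Fourier weight at most $\varepsilon^2/4$ on characters with $|\theta|>wt$.

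At most $J=(nq)^{wt}$ characters remain. Estimate each of their coefficients within $\varepsilon/(2\sqrt J)$, and output the real part of the resulting expansion. By Parseval's identity, its $L_2$ error, and hence its $L_1$ error, is at most $\varepsilon$. ∎
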